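\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathbb L}
\newcommand{\sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\W}{\mathbb W}
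\numberwithin{equation}{section}

\begin{document}

\title{The worst-case order of semi-smoothness\\ for generalized simplicial cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized simplicial cone is a closed linear image of a symmetric cone.
The projection onto it need not be strongly semi-smooth, and we determine how
small its order of semi-smoothness can be. For images and affine slices of the
cone of $n\times n$ positive semidefinite matrices, the worst-case order is
$2^{-\Theta(n^2)}$. This answers a question of Chen, Ma and Sun up to the
constant in the exponent; their examples gave the bound $2^{-\Omega(n)}$. For a
product of $k\ge4$ second-order cones of dimension $n\ge3$, the worst-case order
is $n^{-\Theta(k)}$, so it is not controlled by the rank. For an arbitrary
symmetric cone we give bounds that agree up to a constant in the exponent and a
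factor linear in the dimension. Finally, we consider the semi-smooth Newton
method for smooth problems over closed images of the semidefinite cone, with
nonsingular generalized Jacobians and an arbitrary choice of Clarke Jacobian.
Its worst-case local order is $1+2^{-\Theta(n^2)}$, already for strongly convex
quadratic problems.
\end{abstract}

\section{Introduction}

We consider the conic programming problem
\begin{equation}\label{ncp}
\begin{array}{cl}
\min & f(x)\\
\text{s.t.} & g(x)\in M\K,
\end{array}
\end{equation}
where $f$ and $g$ are smooth, $\K$ is a symmetric cone, and $M$ is a linear
mapping for which $M\K$ is closed. Armijo, Bello-Cruz and Haeser \cite{ABH} call
$M\K$ a \emph{generalized simplicial cone}. They write the KKT conditions of
\eqref{ncp} as projection equations, in the spirit of Robinson's normal maps
\cite{Robinson}, and solve them by a semi-smooth Newton method. The local theory
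of such a method rests on the \emph{order of semi-smoothness} of the projection:
order $p$ gives convergence of order $1+p$ at regular solutions \cite{QiSun}.
Our aim is to find what can be guaranteed about $p$ from the knowledge of $\K$
alone.

The order equals one for symmetric cones \cite{SunSun}, for their images under
injective mappings \cite[Lem.~2.2]{CMS}, and for slices of a single second-order
cone \cite{WangXiu}. Bolte, Daniilidis and Lewis \cite{BDL} proved that a
Lipschitz semialgebraic mapping has some positive order at each point. In
\cite[Thm.~2.11]{ABH} the order is stated to be one for every $M\K$, including
rank-deficient $M$. This cannot hold in general. Chen, Ma and Sun \cite{CMS}
constructed slices of the semidefinite cone $\sym^{4m-2}_+$ with order at most
$1/(2^m-1)$, and the duals of these slices are generalized simplicial cones.
They asked for a lower bound on the order as a function of the matrix size
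\cite[Question~2]{CMS}.

Their examples suggest the answer $2^{-\Theta(n)}$ for $\sym^n_+$, and so does
the theory of error bounds. Linear matrix inequalities of size $n$ satisfy a
H\"older error bound with exponent $2^{1-n}$ on bounded sets \cite{Sturm}. For
any symmetric cone, the corresponding exponent is bounded below in terms of the
rank \cite{Lourenco}.

We show that semi-smoothness follows a different law. Let $\gamma(\K)$ be the
infimum of the orders of all closed cones $M\K$. Theorem~\ref{thm_main} gives
\[
2^{-7n^2}\le\gamma(\sym^n_+)\le 2^{-\lfloor (n-2)/47\rfloor^2},
\qquad
n^{-11k}\le\gamma\bigl((\LL^n)^k\bigr)\le n^{-(k-3)/12},
\]
for $n\ge3$ and $k\ge4$, where $\LL^n$ is the second-order cone. The same bounds
hold for affine slices. Thus the answer to the question of \cite{CMS} is
$2^{-\Theta(n^2)}$. Moreover, products of four second-order cones, which all
have rank eight, already produce arbitrarily small orders. The theorem also
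determines $\gamma(\K)$ for every symmetric cone, up to a constant in the
exponent and a factor linear in the dimension.

These bounds govern the method of \cite{ABH}. For $\K=\sym^n_+$, it has local
order at least $1+2^{-7n^2}$ if the second derivatives of the data are locally
Lipschitz and all generalized Jacobians at the solution are nonsingular
(Theorem~\ref{thm_newton}). Conversely, for a suitable strongly convex quadratic
problem and suitable Clarke Jacobians, an entire sequence of iterates converges
with order only $1+2^{-\Omega(n^2)}$ (Theorem~\ref{thm_slow}). In particular,
the quadratic rate of \cite[Thm.~4.6]{ABH} does not extend to all generalized
simplicial cones.

The examples of \cite{Sturm,CMS} use repeated squaring and spend at least one
row of the matrix on each squaring. We perform $m^2$ consecutive squarings along
a rank stratum of a matrix of size $O(m)$. The tool is Strassen's degeneration
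of matrix multiplication to independent scalar products \cite{Strassen},
combined with Bluestein's chirp identity \cite{Bluestein}. The output of the
squarings is then fed back as the degeneration parameter. In the other
direction, we bound a Puiseux exponent by an algebraic degree, as is done for
\L ojasiewicz inequalities in \cite{Solerno} and for the central path in
\cite{BasuMN}. The principle that a few quadrics in many variables contribute
only a polynomial factor comes from \cite{Barvinok,GP}.

Section~\ref{sec_prelim} collects notation and basic facts. The guaranteed order
is obtained in Section~\ref{sec_lower}, and the matching examples in
Section~\ref{sec_upper}. Section~\ref{sec_newton} deals with the semi-smooth
Newton method, and Section~\ref{sec_concl} lists what remains open.

\section{Preliminaries}\label{sec_prelim}

All spaces are finite-dimensional inner product spaces. We write $\Pi_\C$ for
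the projection onto a nonempty closed convex set $\C$, and $\C^*$ and $\C^\circ$
for the dual and the polar of a cone. The Clarke generalized Jacobian is denoted
by $\partial_C$. Every $V\in\partial_C\Pi_\C(x)$ satisfies $\|V\|\le1$, and
$Vx=\Pi_\C(x)$ when $\C$ is a cone; see \cite[Thm.~2.4]{ABH}. The notation
$a\asymp b$ means that $a/b$ stays between two positive constants.

\begin{definition}[Order of semi-smoothness]
Let $p\in(0,1]$. The projection $\Pi_\C$ is \emph{$p$-order semi-smooth} at $x$
if it is directionally differentiable at $x$ and
\begin{equation}\label{def_ss}
\sup_{V\in\partial_C\Pi_\C(x+h)}\|\Pi_\C(x+h)-\Pi_\C(x)-Vh\|=O(\|h\|^{1+p})
\quad\text{as } h\to0 .
\end{equation}
We denote by $\ord(\C)$ the supremum of those $p\in(0,1]$ for which this holds
at every $x$.
\end{definition}

If $\C$ lies in a subspace $L$, then $\Pi_\C=\Pi_\C\circ\Pi_L$, so the order may
be computed inside $L$. We use three known results.

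\begin{theorem}[Semialgebraic mappings are semi-smooth; \cite{BDL}]\label{thm_bdl}
If $\C$ is semialgebraic, then $\Pi_\C$ is directionally differentiable and the
left-hand side of \eqref{def_ss} is $o(\|h\|)$ at every $x$.
\end{theorem}

\begin{lemma}[Puiseux expansion; see e.g.\ \cite{BPR}]\label{lem_puiseux}
A semialgebraic function $\omega:(0,1)\to\R$ either vanishes near $0$ or
satisfies $\omega(t)=ct^{\varrho}(1+o(1))$ as $t\downarrow0$, with $c\ne0$ and
$\varrho$ rational.
\end{lemma}

The degree of a complex affine algebraic set is understood as the sum of the
degrees of all its irreducible components.

\begin{theorem}[B\'ezout inequality; \cite{Heintz}]\label{thm_bezout}
For complex affine algebraic sets, both $\deg(Z\cap Z')$ and $\deg(Z\times Z')$
are at most $\deg Z\,\deg Z'$. The Zariski closure of an affine image of $Z$ has
degree at most $\deg Z$.
\end{theorem}

\subsection{Generalized simplicial cones and slices}

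Let $\K\subset\X$ be a symmetric cone of dimension $d$. We recall some facts
from \cite{FK}. The cone $\K$ is the cone of squares of a Euclidean Jordan
algebra, and it is a product of irreducible factors, with ranks $r_i$ and
dimensions $d_i$. A factor of rank one is a half-line, and a factor of rank two
is $\LL^{d_i}$ with $d_i\ge3$. A factor of rank $r_i\ge3$ is a cone of Hermitian
matrices, with $d_i\le3r_i^2$. Every face of $\K$ is the cone of squares of a
subalgebra, and is self-dual in its span. We define
\[
\gamma(\K):=\inf\{\ord(M\K): M \text{ linear},\ M\K\text{ closed}\},
\qquad
\Delta(\K):=\log_2(2d)+\sum_{r_i=2}\log_2d_i+\sum_{r_i\ge3}r_i^2 .
\]
A \emph{slice} of $\K$ is a nonempty set $\K\cap\A$, where $\A$ is an affine
subspace.

\begin{lemma}[Duality between slices and images]\label{lem_dual}
Let $A:\W\to\X$ be linear with $\Ima(A)\cap\inte(\K)\neq\emptyset$. Then $A^*\K$
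is closed, it is the dual of $A^{-1}(\K)$, and
$\ord(A^*\K)=\ord(A^{-1}(\K))$.
\end{lemma}

\begin{proof}
A nonzero element of $\K$ has positive inner product with every interior point.
Hence $\Ker(A^*)\cap\K=\{0\}$, and $A^*\K$ is closed by
\cite[Thm.~9.1]{Rockafellar}. Its dual is $A^{-1}(\K)$, so the two cones are
dual to each other. By Moreau's identity $\Pi_{\C^*}(x)=x+\Pi_\C(-x)$, the
projection $\Pi_{\C^*}$ is $p$-order semi-smooth at $x$ exactly when $\Pi_\C$ is
so at $-x$.
\end{proof}

Let $\Q$ and $\Q'$ be pointed closed convex cones with nonempty interior. We say
that $\Q$ \emph{fits in} $\Q'$ if $\Q=A^{-1}(\Q')$ for an injective linear
mapping $A$ whose image meets $\inte(\Q')$. In this case $A$ maps $\inte(\Q)$
into $\inte(\Q')$ \cite[Thm.~6.7]{Rockafellar}. The relation is therefore
transitive, and it is compatible with products. For $p,q\ge1$, let
\[
\Q^{p,q}:=\left\{(\sigma,B,Y)\in\R\times\R^{p\times q}\times\sym^q:
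\begin{pmatrix}\sigma I&B\\ B^T&Y\end{pmatrix}\succeq0\right\}.
\]
We will use the following instances without further comment.
\begin{itemize}
\item $\Q^{p,q}$ fits in $\sym_+^{p+q}$, and $\Q^{p,1}\simeq\LL^{p+2}$ fits in
$\LL^n$ for $n\ge p+2$.
\item $\sym^p_+\times\sym^q_+$ fits in $\sym_+^{p+q}$, and $\sym^r_+$ fits in
every irreducible symmetric cone of rank $r$.
\item $\Q$ fits in $\Q\times\Q'$, by $x\mapsto(x,\langle b,x\rangle e)$ with
$b\in\inte(\Q^*)$ and $e\in\inte(\Q')$.
\end{itemize}

\subsection{The generalized Jacobian along a ridge}

The next lemma is a form of the identification property of partly smooth sets
\cite{Lewis}. It is valid for any inner product.

\begin{lemma}[Tangent projectors are generalized Jacobians]\label{lem_ridge}
Let $\C$ be closed and convex, let $U$ be an open neighborhood of $z$, and
suppose that $\C\cap U=G^{-1}(\mathcal P)$, where $G$ is smooth on $U$ and
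$\mathcal P$ is a pointed closed convex cone. If $G(z)=0$ and $DG(z)$ is onto,
then the orthogonal projector onto $\Ker(DG(z))$ belongs to
$\partial_C\Pi_\C(z)$.
\end{lemma}

\begin{proof}
Near $z$, the set $Z:=G^{-1}(0)$ is a manifold. The mapping
$\Phi(u,\xi):=u+DG(u)^*\xi$, with $u\in Z$, is a local diffeomorphism at
$(z,0)$. The first component of $\Phi^{-1}$ has the stated projector as its
derivative at $z$.

If $\xi\in\mathcal P^\circ$ and $u\in Z$, then $u$ maximizes
$\langle\xi,G(\cdot)\rangle$ on $\C\cap U$. Thus $DG(u)^*\xi$ is normal to $\C$
at $u$, and $\Pi_\C(\Phi(u,\xi))=u$. Since
$\inte(\mathcal P^\circ)\ne\emptyset$, the projection agrees with the first
component of $\Phi^{-1}$ on an open set whose closure contains $z$. Taking the
limit of the derivatives completes the proof.
\end{proof}

\section{A Guaranteed Order of Semi-smoothness}\label{sec_lower}

We express the error in \eqref{def_ss} through the value function of a
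quadratically constrained problem, and then bound the degree of an algebraic
equation satisfied by this function. Two lemmas are needed.

\begin{lemma}[Degree of a gradient system]\label{lem_degree}
Let $\mathcal L(t,\xi)$ be the sum of a polynomial of degree at most two and of
finitely many cubic forms in $\xi$, each of one of the following types:
\begin{enumerate}
\item[(A)] a cubic form in $m$ linear forms, to which we give weight $2^m$;
\item[(B)] a linear form times a quadratic form in $m$ linear forms, with weight
$2m+2$.
\end{enumerate}
Then the degree of the complex algebraic set
$\{(t,\xi):\nabla_\xi\mathcal L(t,\xi)=0\}$ is at most the product of the
weights.
\end{lemma}

\begin{proof}
The graph of the gradient of a cubic form on $\CC^m$ is defined by $m$ quadrics,
so its degree is at most $2^m$. For a form $\mu\,q(u)$ with $u\in\CC^m$, the
graph of the gradient is a linear image of $\{(\mu,u,\mu u,q(u))\}$. The set
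$\{(\mu,u,\mu u)\}$ is an affine chart of the Segre variety
$\mathbb P^1\times\mathbb P^m$, which has degree $m+1$. One more quadric gives
the bound $2m+2$.

Now take the product of the $(t,\xi)$-space with all these graphs. On this
product, identifying the arguments of the cubic forms with the given linear
forms in $\xi$ and imposing $\nabla_\xi\mathcal L=0$ are affine conditions.
Projecting onto $(t,\xi)$ and applying Theorem~\ref{thm_bezout} proves the
claim.
\end{proof}

For integers $q$ and $D$, let $\mathcal V_{q,D}$ be the class of functions
$\omega:(0,1)\to\R$ with the following property: there are $2^q$ nonzero complex
polynomials in two variables, of degree at most $D$, such that for almost every
$t$ one of them vanishes at $(t,\omega(t))$. This class is closed under finite
pointwise limits of sequences. Indeed, we may normalize the coefficient vectors
of the polynomials and pass to a convergent subsequence.

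\begin{lemma}[Algebraicity of value functions]\label{lem_value}
Let $\ell(v)$ be linear and let $g_1,\dots,g_q$ be real polynomials in $(t,v)$.
Suppose that the sets $S_b(t):=\{v:g_j(t,v)\le b_j\ \text{for all } j\}$ are
compact for all $b\in\R^q$ and $t\in(0,1)$. Suppose also that, for all $b$ and
all $J\subset\{1,\dots,q\}$, the complex algebraic set
\[
Z_{J,b}:=\Bigl\{(t,v,\nu):\nabla_{v,\nu}\Bigl[\ell(v)-\sum_{j\in J}
\nu_j\bigl(g_j(t,v)-b_j\bigr)\Bigr]=0\Bigr\}
\]
has degree at most $D$. If $S_b(t)\ne\emptyset$ for all $t\in(0,1)$, then
$\omega_b(t):=\max_{S_b(t)}\ell$ belongs to $\mathcal V_{q,D}$.
\end{lemma}

\begin{proof}
On a fiber of $Z_{J,b}$ over a fixed $t\in\CC$ we have
$d\ell=\sum_J\nu_j\,dg_j=0$. Hence $\ell$ is constant on each irreducible
component of the fiber. The image of $Z_{J,b}$ under
$(t,v,\nu)\mapsto(t,\ell(v))$ therefore has dimension at most one. By
Theorem~\ref{thm_bezout}, it lies in the zero set of a nonzero polynomial
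$P_{J,b}$ of degree at most $D$.

By the theorems of Sard and Fubini, almost every $b'$ has the following
property: for almost every $t$, the gradients of the active constraints are
linearly independent at every point of $S_{b'}(t)$. Take such a $b'\ge b$. For
almost every $t$, a maximizer then has Lagrange multipliers, so
$P_{J,b'}(t,\omega_{b'}(t))=0$ for some $J$. Thus
$\omega_{b'}\in\mathcal V_{q,D}$. By compactness, $\omega_{b'}\to\omega_b$
pointwise as $b'\downarrow b$.
\end{proof}

The following theorem covers images, slices, and images of slices.

\begin{theorem}[Guaranteed order]\label{thm_lower}
Let $\K$ be a symmetric cone, $\A$ an affine subspace and $M$ a linear mapping
such that $\C:=M(\K\cap\A)\subset\Y$ is nonempty and closed. Then $\Pi_\C$ is
$1/D(\K)$-order semi-smooth at every point, where
\begin{equation}\label{def_D}
D(\K):=(4d+6)^3\prod_{r_i=2}(2d_i+2)^4\prod_{r_i\ge3}2^{8d_i}.
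\end{equation}
\end{theorem}

\begin{proof}
We may assume $\Y=\Ima(M)$, so that $\dim\Y\le d$. Fix orthonormal coordinates
and a point $x\in\Y$. Write $D:=D(\K)$, $\bar y:=\Pi_\C(x)$ and
$\phi(h):=\Pi_\C(x+h)-\bar y$. For a unit vector $u\in\Y$, define
\[
\omega(t):=\sup\left\{\frac{\langle u,\phi(\mu h)-\mu\phi(h)\rangle}{\mu-1}:
\|h\|_\infty\le t,\ 1<\mu\le2\right\}.
\]
This function is semialgebraic and nonnegative. Furthermore,
\[
\frac{\phi(\mu h)}{\mu}-\phi(h)
=\int_1^\mu\frac{\phi'(\tau h;\tau h)-\phi(\tau h)}{\tau^2}\,d\tau ,
\]
and $\phi'(w;w)=Vw$ for some $V\in\partial_C\Pi_\C(x+w)$ by
\cite[Lem.~2.2]{QiSun}. Theorem~\ref{thm_bdl} therefore gives $\omega(t)=o(t)$.

\medskip
\noindent\textbf{(i) A quadratic description of $\omega$.}
Let $\mathcal F$ be the smallest face of $\K$ containing $\K\cap\A$, and
restrict $M$ and $\A$ to the span of $\mathcal F$. Slater's condition now holds.
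Consequently, $y=\Pi_\C(x+h)$ if and only if $y=Mz$ for a solution $(z,w)$ of
\begin{equation}\label{kkt}
z\in\A,\qquad M^*(Mz-x-h)-w\in(\A-\A)^\perp,\qquad z,w\in\mathcal F,\qquad
\langle z,w\rangle=0 .
\end{equation}
We describe membership in $\mathcal F$ factor by factor. Half-lines and proper
faces of second-order cones need only linear constraints. A full second-order
cone needs one linear and one quadratic inequality. For a face of a factor with
$r_i\ge3$, we write $z_i=a\circ a$ with a new variable $a$ in the corresponding
subalgebra.

Take one copy of \eqref{kkt} in variables $(h,z,w)$ and another in variables
$(h',z',w')$. Add two scalars $\mu$ and $e$, and the constraints
\begin{equation}\label{link}
h'=\mu h,\qquad (\mu-1)e=\langle u,Mz'-\bar y-\mu(Mz-\bar y)\rangle .
\end{equation}
Finally, impose $\|h\|_\infty\le t$ and $1+1/R\le\mu\le2$, and bound the
absolute value of every variable by $R$. For large $R$, this system is feasible
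for all $t>0$, with $h=0$. The maximum $\omega_R(t)$ of $e$ over its solutions
tends to $\omega(t)$ as $R\to\infty$.

\medskip
\noindent\textbf{(ii) The degree.}
Write each equation as two inequalities, so that the system has the form used in
Lemma~\ref{lem_value}, with $R$ entering only the right-hand sides. For any set
$J$ of constraints, the cubic part of the Lagrangian splits into at most the
following forms.
\begin{itemize}
\item All quadratic terms of \eqref{link} contain the factor $\mu$. Together
they give one form of type (B) with $m\le2d+2$.
\item The two complementarity equations give two forms of type (B) with
$m\le2d$.
\item Each factor with $r_i=2$ gives four forms of type (B) with $m\le d_i$, one
for each of $z,w,z',w'$.
\item Each factor with $r_i\ge3$ gives four forms $\langle\nu,a\circ a\rangle$,
of type (A) with $m\le2d_i$.
\end{itemize}
The product of the weights is at most $D$. By Lemmas~\ref{lem_degree}
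and~\ref{lem_value}, we have $\omega_R\in\mathcal V_{q,D}$ with $q$ independent
of $R$. Hence $\omega\in\mathcal V_{q,D}$.

\medskip
\noindent\textbf{(iii) The exponent.}
Suppose that $\omega$ does not vanish near $0$. By Lemma~\ref{lem_puiseux},
$\omega(t)=ct^\varrho(1+o(1))$, and $\varrho>1$ because $\omega(t)=o(t)$. Some
nonzero polynomial of degree at most $D$ vanishes at $(t,\omega(t))$ along a
sequence $t\downarrow0$. The minimum of $i+\varrho j$ over its monomials
$t^i\omega^j$ must then be attained twice. Thus $\varrho$ is a fraction with
denominator at most $D$, and $\varrho\ge1+1/D$. In all cases,
$\omega(t)=O(t^{1+1/D})$.

Let $u$ run over the coordinate vectors and their negatives, and let
$\mu\downarrow1$. We obtain $\|\phi'(h)h-\phi(h)\|\le C\|h\|^{1+1/D}$ at all
small $h$ where $\phi$ is differentiable. Taking limits and convex combinations
gives \eqref{def_ss}.
\end{proof}

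\section{Cones with a Small Order of Semi-smoothness}\label{sec_upper}

The examples are built in two stages. We first construct quadratic systems that
raise a variable to a high power. We then turn their solution sets into ridges
of convex cones.

\subsection{Amplifiers}

A system $\E(u)=0$ has \emph{format} $(p_1\times q_1,\dots,p_k\times q_k)$ if
\begin{equation}\label{format}
\E(u)=\Lambda\bigl(u,B_1(u)^TB_1(u),\dots,B_k(u)^TB_k(u)\bigr),
\end{equation}
where $\Lambda$ and the $B_j$ are affine and $B_j(u)\in\R^{p_j\times q_j}$.

\begin{definition}[Amplifier]\label{def_amp}
Consider a system \eqref{format} in variables $u=(t,s,v,y)$, where $t$ and $s$
are scalars, $s$ is an entry of $B_1$, the block $v$ may be absent, and there
are as many equations as components of $y$. We call $s$ the \emph{input} and the
last component of $y$ the \emph{output}. For an integer $a\ge1$, the system is
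an \emph{$a$-amplifier} if:
\begin{enumerate}
\item it has an analytic solution $y=y(t,s,v)$ near some point $(0,0,v_0)$,
along which $\partial_y\E$ is invertible whenever $t\ne0$;
\item there are analytic functions $v(t,s)$ and $\psi(t,s)$ near $(0,0)$, with
$v(0,0)=v_0$, such that the output $F(t,s,v)$ of this solution satisfies
\begin{equation}\label{amp}
\partial_vF(t,s,v(t,s))=0,\qquad F(t,s,v(t,s))=s^a+t^2\psi(t,s).
\end{equation}
\end{enumerate}
\end{definition}

Amplifiers can be composed. Take an $a_1$-amplifier and an $a_2$-amplifier with
the same variable $t$, and use the output of the first as the input of the
second. The Jacobian with respect to $y$ is block triangular, and \eqref{amp}
follows from the chain rule. The result is an $a_1a_2$-amplifier, whose format
is the concatenation of the two formats.

The equation $y=s^2$ is a $2$-amplifier of format $(1\times1)$. The next
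amplifier makes use of the dimension of second-order cones.

\begin{lemma}[A vector amplifier]\label{lem_vec}
For every $m\ge1$, there is an $m$-amplifier whose format consists of three
blocks of size $(2m+2)\times1$.
\end{lemma}

\begin{proof}
Let $v=(\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m)$, put $\alpha_0:=1$, and
consider
\[
y_1=\sum_{i=1}^m\beta_i\alpha_{i-1},\qquad
y_2=\alpha_m+sy_1-\sum_{i=1}^m\beta_i\alpha_i .
\]
This system is triangular in $y$, with output
$F=\alpha_m+\sum_i\beta_i(s\alpha_{i-1}-\alpha_i)$. At $\alpha_i=s^i$ and
$\beta_i=s^{m-i}$ we have $\partial_vF=0$ and $F=s^m$.

The quadratic parts of the two equations are quadratic forms in the vector
$B_1:=(s,y_1,v)\in\R^{2m+2}$. After adding a large multiple of $\|B_1\|^2$, they
become $\|B_2\|^2$ and $\|B_3\|^2$ for vectors $B_2,B_3\in\R^{2m+2}$ that depend
linearly on $B_1$. This gives the stated format.
\end{proof}

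The following construction is the source of the exponent $n^2$.

\begin{lemma}[A matrix amplifier]\label{lem_mat}
For every $m\ge1$, there is a $2^{m^2}$-amplifier of format $(p\times q)$ with
$p+q\le47m$.
\end{lemma}

\begin{proof}
The block $v$ is absent. Take variables $x_{ij}$, $1\le i,j\le m$, in
lexicographic order, with $x_{11}:=s$. Let $x^+_{ij}$ denote the variable that
follows $x_{ij}$, where $x^+_{mm}$ is a new variable, the output. Array entries
with an index outside $\{1,\dots,m\}$ are understood to be zero.

\medskip
\noindent\textbf{(i) The equations.}
With $\alpha_0:=1$ and $\beta_{2m}:=1$, introduce scalar variables by
\begin{equation}\label{scalars}
\pi_1=t\cdot t,\qquad \pi_l=\pi_1\pi_{l-1},\qquad
\alpha_j=\alpha_{j-1}\pi_{2j-1},\qquad \beta_{k-1}=\beta_k\pi_{2k-1},
\end{equation}
for $2\le l\le4m$, $1\le j\le m$ and $3\le k\le2m$. Writing $\varepsilon:=t^2$,
these equations give $\alpha_j=\varepsilon^{j^2}$ and
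$\beta_k=\varepsilon^{4m^2-k^2}$. Next, introduce five arrays by
\begin{equation}\label{arrays}
P_{ij}=\alpha_jx_{ij},\quad R_{ij}=\alpha_ix_{ij},\quad
S_{ij}=\beta_{i+j}R_{ij},\quad T_{ij}=\alpha_ix^+_{ij},\quad
U_{ij}=\alpha_jT_{ij}.
\end{equation}
The remaining $m^2$ equations are
\begin{equation}\label{product}
\beta_{i+j}U_{ij}=\sum_{k=2}^{2m}P_{i,k-i}\,S_{k-j,j}.
\end{equation}
The block $y$ consists of all variables other than $t$ and $s$.

\medskip
\noindent\textbf{(ii) The solution.}
Equations \eqref{scalars} and \eqref{arrays} determine their left-hand sides by
substitution. Since
\[
(k-i)^2+(k-j)^2-k^2=(k-i-j)^2-2ij,\qquad i^2+j^2-(i+j)^2=-2ij,
\]
substitution turns \eqref{product} into
\begin{equation}\label{reduced}
\varepsilon^{4m^2-2ij}\Bigl[x^+_{ij}-\sum_k\varepsilon^{(k-i-j)^2}
x_{i,k-i}\,x_{k-j,j}\Bigr]=0 .
\end{equation}
At $x=0$, the Jacobian of the brackets with respect to the $m^2$ unknowns
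$x^+_{ij}$ is the identity. By the implicit function theorem, the brackets have
a common zero that depends analytically on $(\varepsilon,s)$ near the origin.
For $t\ne0$ the prefactors in \eqref{reduced} are nonzero, so $\partial_y\E$ is
invertible along this solution.

At $\varepsilon=0$, only the term $k=i+j$ remains in each bracket, and the
solution satisfies $x^+_{ij}=x_{ij}^2$. These are $m^2$ consecutive squarings.
Hence the output is $s^{2^{m^2}}+t^2\psi(t,s)$ with $\psi$ analytic.

\medskip
\noindent\textbf{(iii) The format.}
The product of an $n_1\times n_2$ matrix $X$ and an $n_2\times n_3$ matrix $X'$
is a block of $B^TB$, where $B=(X^T\ \ X')$. The numbers of rows and columns of
$B$ add up to $n_1+n_2+n_3$, which we call the cost of the product. Taking
direct sums of such matrices $B$ adds the costs. Every quadratic expression in
\eqref{scalars}--\eqref{product} is an entry of one of the following products.
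\begin{itemize}
\item The at most $7m$ products in \eqref{scalars} form one product of diagonal
matrices, of cost at most $21m$.
\item The four multiplications by $\alpha_i$ or $\alpha_j$ are row or column
scalings, of cost $3m$ each.
\item The two multiplications by $\beta_{i+j}$ are the products of
$\diag(\beta_k)$ with $(R_{k-j,j})_{k,j}$ and with $(U_{k-j,j})_{k,j}$, of cost
at most $5m$ each.
\item The right-hand side of \eqref{product} is the product of
$(P_{i,k-i})_{i,k}$ and $(S_{k-j,j})_{k,j}$, of cost at most $4m$.
\end{itemize}
The total is at most $47m$, and $s=x_{11}$ is an entry of the resulting
matrix.
\end{proof}

\subsection{From amplifiers to cones}

\begin{proposition}[A ridge with a cusp]\label{prop_cusp}
Suppose that there is an $a$-amplifier of format
$(p_1\times q_1,\dots,p_k\times q_k)$, and let
$\Q:=\sym^2_+\times\prod_j\Q^{p_j,q_j}$. There are a subspace $L$ meeting
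$\inte(\Q)$, a point $\bar z\in\C:=\Q\cap L$, and a nonzero analytic curve
$h(s)$ in $L$ with $h(0)=0$, with the following property. For any inner product
on $L$ there is $c>0$ such that, for all small $s>0$, we have
$\bar z+h(s)\in\C$ and
\begin{equation}\label{cusp}
\|h(s)-V(s)h(s)\|\ge c\,\|h(s)\|^{1+1/a}
\end{equation}
for an orthogonal projector $V(s)\in\partial_C\Pi_\C(\bar z+h(s))$.

Consequently, if $\Q$ fits in a symmetric cone $\K$, then some slice of $\K$ and
some closed image of $\K$ have order at most $1/a$.
\end{proposition}

\begin{proof}
\textbf{(i) Closing the loop.}
Add to the amplifier the linear equation stating that the output equals $t$.
This does not change the format, and we keep the notation \eqref{format} for the
enlarged system. The equation $t=s^a+t^2\psi(t,s)$ has an analytic solution
$t(s)=s^a(1+o(1))$. With $v=v(t(s),s)$, it gives an analytic curve $u(s)$ of
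solutions of $\E(u)=0$.

By \eqref{amp}, along this curve we have $\partial_vF=0$, $\partial_tF=O(t)$ and
$\partial_sF=O(s^{a-1})$. Let $s>0$ be small, so that $t>0$. Eliminating
$\dot y$ from the linearized system leaves the single equation
$(1-\partial_tF)\dot t=\partial_sF\,\dot s$. Hence $D\E(u(s))$ is onto, and
\begin{equation}\label{flat}
|\dot t|\le Cs^{a-1}|\dot s|\qquad\text{for all }\dot u\in\Ker(D\E(u(s))).
\end{equation}

\medskip
\noindent\textbf{(ii) The cone.}
Let $\mathcal N:=\{(u,Y_1,\dots,Y_k):\Lambda(u,Y)=0\}$, an affine space. On
$\R^2\times\mathcal N$, define
\[
\Psi(\rho,\sigma,u,Y):=\left(\begin{pmatrix}\rho&\sigma\\ \sigma&\sigma t
\end{pmatrix},\ \bigl(\sigma,\sigma B_j(u),\sigma Y_j\bigr)_{j=1}^k\right).
\]
We can write $\Psi=\rho\bar z+\sigma\chi(u,Y)$, where $\bar z\in\Q$ is constant
and $\chi$ is affine. Let $L$ be the span of the image of $\Psi$. Then $D\Psi$
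maps onto $L$ whenever $\sigma\neq0$. Put
\[
z(s):=\Psi\bigl(1,t(s),u(s),Y(s)\bigr),\qquad
Y_j(s):=B_j(u(s))^TB_j(u(s)),\qquad h(s):=z(s)-\bar z .
\]
Since $u(s)$ is bounded, $\|h(s)\|\asymp t(s)\asymp s^a$.

Fix a small $s>0$. Near $z(s)$, membership in $\C$ is equivalent to
$G\in\R_+\times\prod_j\sym_+^{q_j}$, where $G$ is the list of the Schur
complements of the blocks. Explicitly,
\[
G\circ\Psi=\Bigl(\sigma t-\sigma^2/\rho,\
\bigl(\sigma(Y_j-B_j(u)^TB_j(u))\bigr)_{j=1}^k\Bigr).
\]
Thus $G(z(s))=0$. At the corresponding parameters, the derivative of
$G\circ\Psi$ is
\begin{equation}\label{DG}
t\,\Bigl(\dot t-\dot\sigma+t\dot\rho,\
\bigl(\dot Y_j-D(B_j^TB_j)(u)\dot u\bigr)_{j=1}^k\Bigr).
\end{equation}
This mapping is onto. Indeed, given matrices $\Xi_j$, set
$\dot Y_j=\Xi_j+D(B_j^TB_j)(u)\dot u$. Tangency to $\mathcal N$ then reads
$D\E(u)\dot u=-\partial_Y\Lambda\,\Xi$, which is solvable by (i). The first
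component can be adjusted through $\dot\sigma$.

It follows that $DG(z(s))$ is onto. In particular, $G$ takes positive definite
values near $z(s)$, so $L$ meets $\inte(\Q)$. By Lemma~\ref{lem_ridge}, the
orthogonal projector $V(s)$ onto $\Ker(DG(z(s)))$ belongs to
$\partial_C\Pi_\C(z(s))$.

\medskip
\noindent\textbf{(iii) The error.}
Let $\delta:=\|h(s)-V(s)h(s)\|$, and write
$V(s)h(s)=D\Psi\,(\dot\rho,\dot\sigma,\dot u,\dot Y)$. Expression \eqref{DG}
vanishes on this vector, so
\[
\dot\sigma=\dot t+t\dot\rho,\qquad D\E(u(s))\dot u=0 .
\]
Three of the coordinates of $\Psi$ are $\rho$, $\sigma$ and $\sigma s$, the last
because $s$ is an entry of $B_1$. In these coordinates $h(s)$ equals $(0,t,ts)$,
while $V(s)h(s)$ equals $(\dot\rho,\dot\sigma,\dot\sigma s+t\dot s)$. Therefore
$|\dot\rho|+|t-\dot\sigma|+t|\dot s|=O(\delta)$, uniformly in $s$. By
\eqref{flat} and $t\asymp s^a$,
\[
t=(t-\dot\sigma)+t\dot\rho+\dot t=O(\delta)+O(s^{a-1}\delta/t)=O(\delta/s).
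\]
Hence $\delta$ is at least a positive multiple of
$ts\asymp\|h(s)\|^{1+1/a}$, which is \eqref{cusp}.

Since $\bar z$ and $z(s)$ lie in $\C$, we have
$\Pi_\C(\bar z+h(s))-\Pi_\C(\bar z)=h(s)$, and so $\ord(\C)\le1/a$. If $\Q$ fits
in $\K$ through $A$, choose the inner product on $L$ that makes $A$ an isometry.
Then $\C$ is isometric to the slice $\K\cap AL$, and Lemma~\ref{lem_dual}
applied to $A|_L$ provides the closed image.
\end{proof}

\subsection{The worst-case order}

We now combine the two directions into the main result of the paper.

\begin{theorem}[Worst-case order of semi-smoothness]\label{thm_main}
The following estimates hold.
\begin{enumerate}
\item[(i)] For $n\ge3$,\quad
$2^{-7n^2}\le\gamma(\sym^n_+)\le2^{-\lfloor(n-2)/47\rfloor^2}$.
\item[(ii)] For $n\ge3$ and $k\ge4$,\quad
$n^{-11k}\le\gamma((\LL^n)^k)\le n^{-(k-3)/12}$.
\item[(iii)] For every symmetric cone $\K$ of dimension $d\ge1$,\quad
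$2^{-24\Delta(\K)}\le\gamma(\K)\le2d\cdot2^{-\Delta(\K)/10^4}$.
\end{enumerate}
They remain true if the infimum defining $\gamma$ is taken over all slices, or
over all closed linear images of slices.
\end{theorem}

\begin{proof}
The left-hand inequalities follow from Theorem~\ref{thm_lower}. For (i), we have
$D=(2n^2+2n+6)^3\,2^{4n(n+1)}\le2^{7n^2}$. For (ii), use $4kn+6\le n^k$ and
$2n+2\le n^2$. For (iii), use $4d+6\le(2d)^4$, together with $2d_i+2\le d_i^2$
when $r_i=2$ and $d_i\le3r_i^2$ when $r_i\ge3$.

For the right-hand inequalities, let $\Gamma:=\log_2(1/\gamma(\K))\ge0$. We
apply Proposition~\ref{prop_cusp} to three composite amplifiers. Whenever a
composition below is empty, the corresponding inequality is trivial.

\medskip
\noindent\textbf{Matrix factors.}
For $r_i\ge3$, let $m_i:=\lfloor(r_i-2)/47\rfloor$. Compose the amplifiers of
Lemma~\ref{lem_mat} for all $m_i\ge1$, placing each in its own factor. Any of
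these factors also has room for the block $\sym^2_+$. Hence
\begin{equation}\label{est1}
\sum_{r_i\ge3}m_i^2\le\Gamma,
\end{equation}
which proves (i).

\medskip
\noindent\textbf{Second-order factors.}
Number the factors of rank two so that $d_1\ge\dots\ge d_l$, and reserve the
first for $\sym^2_+$. For $1\le j\le(l-1)/3$, the factors numbered $3j-1$, $3j$
and $3j+1$ can hold either the amplifier $y=s^2$ or, if $d_{3j+1}\ge6$, the
amplifier of Lemma~\ref{lem_vec} with $m=\lfloor d_{3j+1}/2\rfloor-2$. The
better of the two has exponent at least $d_{3j+1}^{1/4}$. Therefore
\begin{equation}\label{est2}
\sum_{i=4}^l\log_2d_i\le3\sum_j\log_2d_{3j+1}\le12\,\Gamma,
\end{equation}
which proves (ii).

\medskip
\noindent\textbf{All factors.}
Let $k$ be the number of factors of rank at least two. Reserving one for
$\sym^2_+$ and placing $y=s^2$ in each of the others gives $k-1\le\Gamma$. For
$r_i\ge3$ we have $r_i\le48(m_i+1)$, and hence $r_i^2\le4608(m_i^2+1)$. With
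\eqref{est1} and \eqref{est2}, this yields
\[
\Delta(\K)\le4\log_2(2d)+12\,\Gamma+4608(2\Gamma+1)
\le10^4\bigl(\Gamma+\log_2(2d)\bigr),
\]
which is (iii). The last statement holds because Theorem~\ref{thm_lower} covers
all closed images of slices, while Proposition~\ref{prop_cusp} provides both a
slice and an image.
\end{proof}

\section{Order of Convergence of the Semi-smooth Newton Method}\label{sec_newton}

We return to problem \eqref{ncp} and write $\D:=(M\K)^*$. The conic projection
equations of \cite{ABH} are $H(x,\lambda)=0$, where
\[
H(x,\lambda):=\begin{pmatrix}\nabla f(x)-(Dg(x))^*\Pi_\D(\lambda)\\
g(x)-\Pi_\D(\lambda)+\lambda\end{pmatrix}.
\]
For $u=(x,\lambda)$ and $V\in\partial_C\Pi_\D(\lambda)$, let
\[
J_H(u;V):=\begin{pmatrix}\nabla^2f(x)-(D^2g(x))^*\Pi_\D(\lambda)&-(Dg(x))^*V\\
Dg(x)&\Id-V\end{pmatrix}.
\]
With unit steps, the method generates iterates by
\begin{equation}\label{newton}
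J_H(u^k;V_k)(u^{k+1}-u^k)=-H(u^k),\qquad V_k\in\partial_C\Pi_\D(\lambda^k).
\end{equation}

\subsection{A guaranteed order of convergence}

Theorem~\ref{thm_lower} can be inserted into the classical argument of
\cite{QiSun}.

\begin{theorem}[Local convergence]\label{thm_newton}
Let $\K$ be a symmetric cone with $M\K$ closed, and let $f$ and $g$ have locally
Lipschitz second derivatives. Suppose that $H(\bar u)=0$ and that
$J_H(\bar u;V)$ is nonsingular for all $V\in\partial_C\Pi_\D(\bar\lambda)$. Then
there is $C>0$ such that every sequence \eqref{newton} starting close enough to
$\bar u$ is well defined, converges to $\bar u$, and satisfies
\[
\|u^{k+1}-\bar u\|\le C\,\|u^k-\bar u\|^{1+1/D(\K)} .
\]
For $\K=\sym^n_+$ with $n\ge3$, the exponent is at least $1+2^{-7n^2}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm_lower} and Moreau's identity, $\Pi_\D$ is $1/D(\K)$-order
semi-smooth. The residual $H$ is a function of $(x,\lambda,\Pi_\D(\lambda))$
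with locally Lipschitz derivative. Hence
\begin{equation}\label{expansion}
H(u)-J_H(u;V)(u-\bar u)=O\bigl(\|u-\bar u\|^{1+1/D(\K)}\bigr),
\end{equation}
uniformly in $V\in\partial_C\Pi_\D(\lambda)$. The Clarke Jacobian is
compact-valued and upper semicontinuous, so the inverses $J_H(u;V)^{-1}$ exist
and are bounded near $\bar u$. Multiplying \eqref{expansion} by this inverse
gives the estimate, and convergence follows.
\end{proof}

\subsection{Sharpness for the semidefinite cone}

A large error in \eqref{def_ss} produces one slow Newton step. To obtain a slow
sequence, the iterates must return to the ridge after every step. We use three
copies of the ridge in turn. Auxiliary semidefinite blocks, whose Clarke
Jacobian at the origin is large, steer the iterate from one copy to the next.

\begin{theorem}[A slow Newton sequence]\label{thm_slow}
Let $n\ge297$ and $m:=\lfloor(n-15)/282\rfloor$. There is an instance of
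\eqref{ncp} with $\K=\sym^n_+$, $M\K$ closed, $g=\Id$ and $f$ strongly convex
and quadratic, for which all the operators $J_H(u;V)$ are nonsingular and the
following holds. For a suitable starting point and suitable
$V_k\in\partial_C\Pi_\D(\lambda^k)$, the sequence \eqref{newton} converges to
the solution $\bar u$ and, for some $c>0$,
\[
\|u^{k+1}-\bar u\|\ge c\,\|u^k-\bar u\|^{1+2^{-m^2}}>0\qquad\text{for all }k .
\]
\end{theorem}

\begin{proof}
\textbf{(i) The building blocks.}
Apply Proposition~\ref{prop_cusp} to the amplifier of Lemma~\ref{lem_mat}, with
$a=2^{m^2}$. Regard $L$ as a space of block diagonal matrices of size
$N\le47m+2$, with the trace inner product. Then $\C=\sym^N_+\cap L$, the point
$\bar z$ is the matrix unit $E_{11}$, and $h(s)\perp\bar z$. Let
$e(s):=h(s)-V(s)h(s)$. We need three facts.

First, $V(s)$ is a rational function of the analytic curve $z(s)$. Thus $e(s)$
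is meromorphic at $s=0$, and its direction converges as $s\downarrow0$. So there
is a unit vector $\ell\in L$ with
$\langle\ell,e(s)\rangle\ge\frac12\|e(s)\|$ for all small $s>0$.

Second, the orthogonal projector $\bar V$ onto $\R\bar z$ belongs to
$\partial_C\Pi_\C(\bar z)$. To see this, let $X\in\C$ and
$X':=X-X_{11}\bar z$. The off-diagonal entry $\sigma$ of the first block of $X$
is also a diagonal entry of the second block. Hence $\Tr X'\ge c_1\|X'\|$ for a
constant $c_1>0$. Consequently, there is a nonempty open cone in
$L\cap\bar z^\perp$, around the projection of $-I$ onto that subspace, whose
elements $\xi$ lie in $\C^\circ$. For these we have
$\Pi_\C(\rho\bar z+\xi)=\rho\bar z$ whenever $\rho>0$, which proves the claim.
Note that $\bar Vh(s)=0$.

Third, for an orthogonal projector $P\in\sym^{N+1}$ and $\tau>0$, the derivative
of $\Pi_{\sym_+^{N+1}}$ at $\tau(2P-I)$ maps $I$ to $P$. By convexity, for every
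$\Theta\in\sym^{N+1}$ with $\|\Theta\|\le\frac12$ there is
$V_\Theta\in\partial_C\Pi_{\sym_+^{N+1}}(0)$ such that
$V_\Theta I=\frac12I+\Theta$.

\medskip
\noindent\textbf{(ii) The problem.}
Let $\D:=(\C\times\sym_+^{N+1})^3$, a cone in $\W:=(L\times\sym^{N+1})^3$. It
fits in $\sym^n_+$, because $6N+3\le n$. By Lemma~\ref{lem_dual},
$\D^*=M\sym^n_+$ for a linear mapping $M$. We denote the components of a vector
of $\W$ by $(b_j,S_j)$, with $j$ taken modulo $3$. Let $\bar\lambda\in\D$ be the
vector with $b_j=\bar z$ and $S_j=0$ for all $j$.

Fix a linear isometry $\iota$ from $L$ into the traceless matrices of
$\sym^{N+1}$. Define a self-adjoint operator $W$ on $\W$, mapping $(b_j,S_j)$ to
$(b_j',S_j')$, by
\begin{align*}
b_j'&=\kappa\,\iota^*S_{j-1}-\kappa(\Tr S_j)\,\ell
-\tfrac12\kappa^2(N+1)\langle\ell,b_j\rangle\,\ell,\\
S_j'&=\kappa\,\iota b_{j+1}-\kappa\langle\ell,b_j\rangle I .
\end{align*}
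Choose $\kappa\in(0,1)$ so small that $\|W\|\le\frac12$, and let
\[
f(x):=\tfrac12\langle x,(\Id-W)^{-1}x\rangle+\langle\bar\lambda,x\rangle,
\qquad g(x):=x .
\]
Then $\bar u=(0,\bar\lambda)$ solves $H=0$.

Consider a Newton step from $(x,\lambda)$ to $(x^+,\lambda^+)$, and put
$\zeta:=\Pi_\D(\lambda)+V(\lambda^+-\lambda)-\bar\lambda$. Equation
\eqref{newton} is equivalent to
\begin{equation}\label{step}
x^+=(\Id-W)\zeta,\qquad\lambda^+-\bar\lambda=W\zeta,\qquad\zeta=r+VW\zeta,
\end{equation}
where $r:=\Pi_\D(\lambda)-\bar\lambda-V(\lambda-\bar\lambda)$. Since
$\|VW\|\le\frac12$, this system has a unique solution. Thus every $J_H(u;V)$ is
nonsingular.

\medskip
\noindent\textbf{(iii) One step.}
Say that $\lambda$ has \emph{type} $(j,s)$ if the components of
$\lambda-\bar\lambda$ satisfy
\[
b_j=h(s),\qquad b_{j-1}=b_{j+1}=0,\qquad S_j=0,\qquad S_{j-1}\prec0,
\]
with $S_{j+1}$ arbitrary. Let $\lambda$ have this type with $s>0$ small, and put
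$\eta:=\langle\ell,e(s)\rangle$. Since $0<\eta\le\|h(s)\|$, there is
$s^+\in(0,s)$ with $\|h(s^+)\|=\frac12\kappa^2\eta$. Set
$\Theta:=-\iota h(s^+)/(\kappa^2\eta)$, a traceless matrix of norm $\frac12$.

The Clarke Jacobian of $\Pi_\D$ is the product of those of its six blocks.
Choose $V(s)$ in the block $b_j$, $\bar V$ in the blocks $b_{j\pm1}$, $V_\Theta$
in the block $S_j$, zero in the block $S_{j-1}$, and any admissible element in
the block $S_{j+1}$. In the semidefinite blocks we have
$VS=\Pi_{\sym_+^{N+1}}(S)$. Hence the only nonzero component of $r$ is
$b_j=e(s)$.

Let $\zeta$ be the vector whose only nonzero components are
\[
b_j=e(s),\qquad S_j=-\kappa\eta\bigl(\tfrac12I+\Theta\bigr).
\]
Using $\Tr\Theta=0$ and $\iota^*I=0$, we find that the only nonzero components
of $W\zeta$ are
\[
b_{j+1}=h(s^+),\qquad S_j=-\kappa\eta I,\qquad S_{j-1}=\kappa\,\iota e(s).
\]
The operator $V$ annihilates the first and the third of these, and maps the
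second to $-\kappa\eta(\frac12I+\Theta)$. So $\zeta=r+VW\zeta$. By \eqref{step},
$\lambda^+=\bar\lambda+W\zeta$, and this point has type $(j+1,s^+)$. Moreover,
\begin{equation}\label{compare}
\|u^+-\bar u\|\asymp\|\zeta\|\asymp\|e(s)\|\asymp\|h(s^+)\|,
\end{equation}
with constants independent of $s$.

\medskip
\noindent\textbf{(iv) The sequence.}
Start from a multiplier of type $(0,s_0)$ with $s_0>0$ small, and repeat (iii).
This gives parameters $s_k$ with $0<\|h(s_{k+1})\|\le\frac12\|h(s_k)\|$, so
$u^k\to\bar u$. For $k\ge1$, \eqref{compare} and \eqref{cusp} yield
\[
\|u^{k+1}-\bar u\|\asymp\|e(s_k)\|\ge c\,\|h(s_k)\|^{1+1/a}
\asymp\|u^k-\bar u\|^{1+1/a}.
\]
Discarding the first iterate completes the proof.
\end{proof}

\begin{remark}
Along this sequence, $\ln(1/\|u^k-\bar u\|)=O((1+2^{-m^2})^k)$. Reaching an
error $\epsilon$ therefore takes at least $2^{m^2}\ln\ln(1/\epsilon)-C$
iterations, where $C$ does not depend on $\epsilon$. The Armijo search of
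\cite{ABH} does not prevent this. By \eqref{expansion} we have
$\|H(u)\|\asymp\|u-\bar u\|$ near $\bar u$, so Theorem~\ref{thm_newton} gives
$\|H(u^{k+1})\|/\|H(u^k)\|\to0$. The unit step is thus accepted along a tail of
the sequence.
\end{remark}

\section{Concluding Remarks}\label{sec_concl}

The worst-case order of semi-smoothness is $2^{-\Theta(n^2)}$ for closed images
and slices of $\sym^n_+$, and $n^{-\Theta(k)}$ for those of a product of $k\ge4$
second-order cones of dimension $n\ge3$. In both families, a B\'ezout bound for
the optimality system gives the right answer up to the constant in the exponent,
although convexity leads to much better exponents for error bounds. For the
semidefinite cone, the same quantity determines the worst-case local order of
the semi-smooth Newton method.

Several questions remain. We have not optimized the constants, and we do not
know whether $n^{-2}\log_2(1/\gamma(\sym^n_+))$ converges. Our bounds do not
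decide whether $\gamma((\LL^n)^k)$ tends to zero with $n$ when $k=2$ or $k=3$.
Finally, Theorem~\ref{thm_slow} uses a special starting point and special
elements of the Clarke Jacobian. It leaves open whether a well-chosen selection
rule can guarantee a higher order.

\end{document}
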